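# The Exact Minimax Variance for Nonparametric Estimation of Total and Weighted Controlled Direct Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Adjustment sets for the *weighted controlled direct effect* (WCDE) and the *average treatment effect* (ATE) are ranked by the variances of their influence functions. When some covariates are continuous, an estimator with the best influence function need not exist. This work determines the variance that can actually be attained. First, for every causal DAG, with or without hidden variables, we compute the exact local minimax variance under no smoothness or low smoothness. It is the information bound of an enlarged tangent space that is read from the graph. Next, we construct one estimator that attains it at every law, with uniformly valid confidence intervals. Lastly, we bound the variance from below when the conditional laws can be learned at given rates, and show that this bound is exact in several regimes, including all noncritical rates when a baseline covariate affects every variable. The attainable variance can exceed both the semiparametric efficiency bound and the variance of the optimal adjustment set by an arbitrarily large factor.

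## 1 Introduction

The WCDE is the effect of a treatment $A$ on an outcome $Y$ with some mediators held fixed, averaged over the population law of those mediators. If no mediator is held fixed, it is the ATE. Lin, Guo and Gan [1] derived the *influence function* (IF) of each valid adjustment set for the WCDE. They singled out the O-set, the parents of $Y$ other than $A$, as the set of smallest variance. Their work continues a programme begun for the ATE in [2, 3].

An IF describes an estimator only if that estimator exists. The usual constructions need nuisance estimates that converge faster than $n^{-1/4}$, which a DAG does not provide. Two questions therefore remain. (1) What is the smallest variance that an estimator can achieve using the DAG alone? (2) How does this variance fall as the conditional laws become easier to learn? There are two obstacles:

- The classical tangent space perturbs one conditional law at a time. It misses alternatives in which several laws oscillate together.
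- No regression on a continuous variable can be estimated at a guaranteed rate, yet discarding the continuous variables loses information.

**Contributions.** First, we identify the tangent space that governs the problem and describe its orthogonal complement (Theorem 3.3). Second, we prove that its information bound is the exact local minimax variance in every DAG, and we attain it (Theorem 4.1). Even pointwise, an estimator can beat it only on a meagre set of laws (Corollary 4.3). Third, we give a staircase of bounds indexed by nuisance rates (Theorem 4.4). Lastly, we quantify the loss relative to classical adjustment theory (Corollary 5.1). In an example from [1], the attainable optimum is exactly the variance of a set that the classical theory prunes.

**Outline.** Section 2 introduces the model. Section 3 derives the tangent space and the IF. Section 4 contains the minimax results, and Section 5 applies them to adjustment sets. Section 6 discusses limitations. Full proofs are in the appendices.

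**Related Works.** Optimal adjustment is studied in [1–4]. Efficient IFs are derived in [3] for DAG models and in [5, 6] for classes of nested Markov models. All of these concern classical bounds.

Ritov and Bickel [7] showed that information bounds can be unattainable. Robins and Ritov [8] showed that one continuous confounder prevents uniformly consistent estimation, while a known propensity score permits it; see also [9]. Shah and Peters [10] proved an analogue for conditional independence testing. Minimax rates for particular functionals are known under smoothness [11, 12] and under black-box nuisance rates [13, 14]. We obtain the exact constant for a general graph.

Our proofs borrow several ideas. Hiding a variable in the fine scale of a covariate comes from [8, 10], random bumps from [12], and second-order corrections from [11]. The recursion in Lemma 2.4 is that of Tian and Pearl [15], as developed in [16, 17]. Product perturbations along a connected set follow Evans's analysis of discrete latent variable models [18].

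## 2 Problem Setup and a Graphical Condition for WCDE

**Causal Model.** Let $\mathcal G$ be a DAG on $\mathbf V$ with a fixed topological order. Each vertex is either *finite*, with at least two states, or *continuous*, with state space $[0,1]^{d_v}$. Write $\mathbf F$ and $\mathbf C$ for the two classes. A subset $\mathbf H\subseteq\mathbf C$ may be hidden. The data are $n$ independent copies of the remaining variables.

Put $\mathrm{fa}(v)=\{v\}\cup\mathrm{Pa}(v)$ and $\bar S=\bigcup_{v\in S}\mathrm{fa}(v)$. A *sink* of $S$ is a member with no child in $S$. Let $\nu_S$ be the uniform probability measure on the coordinates in $S$. Write $\nu=\nu_{\mathbf V}$ and $f^o=\int f\,d\nu_{\mathbf H}$.

A *mechanism* $p_v$ is a conditional density of $X_v$ given its parents, with respect to $\nu_v$, that is bounded and bounded away from zero. Let $\mathcal P$ be the set of tuples $p=(p_v)$, and let $\mathcal P^K$ contain those with values in $[1/K,K]$. Set
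$$Q_W=\prod_{v\in W}p_v .$$
The observed law $P$ has density $Q_{\mathbf V}^o$.

Let $\|\cdot\|_\beta$ be the supremum norm if $\beta=0$, and the $\beta$-Hölder norm in the continuous coordinates if $\beta>0$. Let $\mathcal P_\beta$ contain the tuples of finite norm.

**Weighted Controlled Direct Effect.** Let $A$ and the members of a set $\mathbf M$ be distinct finite vertices. Let $Y$ be another observed vertex, with values in $[0,1]$. Let $U$ consist of $Y$ and all vertices with a directed path to $Y$ that avoids $\{A\}\cup\mathbf M$.

**Definition 2.1 (WCDE).** Fix treatment levels $a\ne a^*$. With $N$ the number of joint states of $(A,\mathbf M)$, put
$$z_m=N\,y\,\big(1\{x_A=a\}-1\{x_A=a^*\}\big)\,1\{x_{\mathbf M}=m\}.$$
Define
$$\mathrm{CDE}(m)=\int z_mQ_U\,d\nu,\qquad \pi_m=P(\mathbf M=m),\qquad \theta=\sum_m\pi_m\,\mathrm{CDE}(m).$$

By the g-formula, $\mathrm{CDE}(m)=\mathbb E[Y\mid do(a,m)]-\mathbb E[Y\mid do(a^*,m)]$. The estimand of [1] takes $\mathbf M$ to be the mediators that are parents of $Y$. We allow any $\mathbf M$, including $\emptyset$. We assume that $A$ has a child in $U$, since otherwise $\theta\equiv0$.

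**Definition 2.2 (Links and reachable sets).** Two vertices $u\ne v$ are *linked* if $\mathrm{fa}(u)\cap\mathrm{fa}(v)$ contains a continuous vertex. The words *connected* and *component* always refer to links within the set concerned.

A *derivation* starts from $\mathbf V$. At each step it either deletes a sink or replaces a disconnected set by one of its components. The sets so obtained are *reachable*.

**Condition 2.3.** Every component of $U$ is reachable.

This is the usual identification criterion [15–17] with links read as bidirected edges, so it can be checked in polynomial time.

Call a functional *elementary* if it has the form $\Psi(\mathbb E z(X))$. Here $z$ is a bounded vector function of the observed variables that includes the indicators of all states of $X_{\mathbf F}$, and $\Psi$ is smooth wherever those indicators have positive means. Its IF is $\nabla\Psi\cdot(z-\mathbb Ez)$. Such a functional can be estimated by plugging in sample means.

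**Lemma 2.4 (Recovery).** For each derivation $\rho$ of a set $W$, there is an operator $\Phi_\rho$ such that $\Phi_\rho Q_{\mathbf V}^o=Q_W^o$ for all $p\in\mathcal P$. It has the form
$$(\Phi_\rho q)(x)=\sum_{x'_{\mathbf F}}w_\rho(x_{\mathbf F},x'_{\mathbf F};q_{\mathbf F})\int q(x'_{\mathbf F},x_{\mathbf C})\,d\nu_{\mathbf C\setminus W},\tag{2.1}$$
where $q_{\mathbf F}=\int q\,d\nu_{\mathbf C}$ and $w_\rho$ is smooth on $\{q_{\mathbf F}>0\}$. Under Condition 2.3, $\theta$ agrees on $\mathcal P$ with an elementary functional $\Theta$.

## 3 The Enlarged Tangent Space and Influence Function of WCDE

Suppose two linked mechanisms each oscillate with amplitude $n^{-1/4}$ at a very fine scale. Neither oscillation can be detected. If they oscillate in step, their product shifts the law by $n^{-1/2}$, possibly in a direction that the DAG appears to forbid. The next definition collects all such shifts.

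**Definition 3.1 (Directions).** A *direction on* a nonempty set $S$ is a square-integrable function $g_S$ of $x_{\bar S}$ with $\int g_S\,d\nu_v=0$ for every sink $v$ of $S$. For a family $g=(g_S)$, put
$$\dot Q_W[g]=\sum_{S\subseteq W}g_S\,Q_{W\setminus S},\qquad s_g=\frac{\dot Q_{\mathbf V}[g]^o}{Q_{\mathbf V}^o},$$
$$\dot\theta[g]=\sum_m\Big\{\pi_m\int z_m\dot Q_U[g]\,d\nu+\mathrm{CDE}(m)\int 1\{x_{\mathbf M}=m\}\dot Q_{\mathbf V}[g]\,d\nu\Big\}.$$

Integrating in reverse topological order shows that the *score* $s_g$ has mean zero.

**Definition 3.2 (Attainable bound).** Let $T^*$ be the space of scores of families supported on connected sets. Define
$$\sigma_*^2(p)=\sup_g\frac{\dot\theta[g]^2}{\mathbb E s_g^2}\in[0,\infty],\tag{3.1}$$
where the supremum is over such families with $s_g\neq0$.

Restricting (3.1) to singletons gives the classical efficiency bound $\sigma^2_{\rm eff}$. Hence $\sigma_*^2\ge\sigma^2_{\rm eff}$.

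By Lemma 2.4, the observed density $q$ satisfies the following identities for each derivation $\rho$ of a set $W$:

- **K1.** $\Phi_\rho q=\Phi_{\rho'}q$ for every other derivation $\rho'$ of $W$.
- **K2.** $\Phi_\rho q=\int\Phi_\rho q\,d\nu_{\mathbf F\setminus\bar W}$.
- **K3.** If $W$ is empty or disconnected, then $\Phi_\rho q=\prod_D\Phi_{\rho D}\,q$. Here $D$ ranges over the components of $W$, and $\rho D$ extends $\rho$ by the step to $D$.

A *cell* fixes $x_{\mathbf F}$ and restricts each observed continuous variable to a dyadic cube. Integrate the difference between the two sides of each identity over each cell. This gives countably many functionals $\psi_1,\psi_2,\dots$ that vanish on $\mathcal P$. They are elementary, by (2.1) and because the factors in K3 involve disjoint continuous coordinates. Denote their IFs by $\dot\psi_j$.

**Theorem 3.3 (Tangent space and IF).** For every $p\in\mathcal P$,
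$$T^*=\{s\in L_0^2(P):\ \mathbb E[s\,\dot\psi_j]=0\text{ for all }j\}.$$
Under Condition 2.3, the IF $\varphi_0$ of $\Theta$ satisfies $\mathbb E[\varphi_0s_g]=\dot\theta[g]$ for all families on connected sets. Consequently $\sigma_*^2=\mathbb E\varphi_*^2<\infty$, where $\varphi_*$ is the projection of $\varphi_0$ onto $T^*$.

Thus any part of $\varphi_0$ that is orthogonal to the oscillating alternatives can be removed by elementary control variates. This is why the upper and lower bounds below meet.

## 4 The Optimal Attainable Variance for WCDE

Let $b$ be the largest size of a component of $\mathbf V$. Let $d$ be the smallest dimension of a continuous vertex that has a child, with $d=\infty$ if there is none. Define
$$\mathcal R_n(p,\delta)=\inf_{\hat\theta}\ \sup_{p'\in\mathcal P_\beta:\ \max_v\|p'_v-p_v\|_\beta\le\delta}\ n\,\mathbb E_{p'}\big(\hat\theta-\theta(p')\big)^2 .$$

**Theorem 4.1 (Exact minimax variance).** Let $0\le\beta<d/(4b)$ and $p\in\mathcal P_\beta$.

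1. If Condition 2.3 holds, then
$$\lim_{\delta\downarrow0}\liminf_{n\to\infty}\mathcal R_n(p,\delta)=\lim_{\delta\downarrow0}\limsup_{n\to\infty}\mathcal R_n(p,\delta)=\sigma_*^2(p).$$
2. In that case one estimator, which does not depend on $p,\beta$ or $\delta$, attains the limit. It is asymptotically linear with IF $\varphi_*$ at every $p\in\mathcal P$. It comes with intervals of half-length $(z_{\alpha/2}\sigma_*+o_P(1))/\sqrt n$ whose asymptotic coverage is at least $1-\alpha$, uniformly on every $\mathcal P^K$.
3. If Condition 2.3 fails, then $\mathcal R_n(p,\delta)\to\infty$ for every $\delta>0$.

The proof, in Appendix B, has three steps.

**Step 1: Realizing the New Directions.** Call a direction on a connected set $S$ *simple* if it equals $\prod_{v\in S}k_v$, where each $k_v$ is a smooth function of $x_{\mathrm{fa}(v)}$ with $\int k_v\,d\nu_v=0$. Finite sums of simple directions are dense. Mixtures of laws inside the model can imitate them.

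**Lemma 4.2 (Imitation).** Let $g$ be a finite sum of simple directions $g_j$ on sets $S_j$. There is a smooth family $\bar P_t$ through $P$, with score $s_g$, that has the following property. Suppose that $t=O(n^{-1/2})$, that $\varepsilon_{j,v}\to0$ with $\prod_{v\in S_j}\varepsilon_{j,v}=t$, and that $h\to0$ with $n^2h^d\to0$. Then, for large $n$, there are random tuples $p^\omega\in\mathcal P$ such that:

- (a) $\|p_v^\omega-p_v\|_\beta\le Ch^{-\beta}\max_j|\varepsilon_{j,v}|$;
- (b) $\|\mathbb E_\omega P_\omega^n-\bar P_t^n\|_{\rm TV}\to0$;
- (c) $\theta(p^\omega)=\theta(p)+t\,\dot\theta[g]+o_P(n^{-1/2})$.

**Step 2: Bounding the Risk from Below.** The family $\bar P_t$ need not be Markov to $\mathcal G$. By Lemma 4.2, its information bound nevertheless applies to every estimator. When Condition 2.3 fails, we find two directions whose scores cancel while their effects on $\theta$ do not.

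**Step 3: Attaining the Bound.** Subtracting a linear combination of the $\psi_j$ from $\Theta$ leaves its value on the model unchanged. By Theorem 3.3, the IFs of these functionals approach $\varphi_*$. The estimator chooses among a slowly growing list of them.

The lower bound survives without any uniformity requirement, in the spirit of [7].

**Corollary 4.3 (Pointwise optimality).** Assume Condition 2.3 and $0\le\beta<d/(4b)$, and fix any sequence of estimators. Consider the set of $p$ at which $\sqrt n(\hat\theta-\theta(p))$ has a limit law with second moment below $\sigma_*^2(p)$. This set is meagre in $\mathcal P_\beta$, and so contains no nonempty open set.

**Nuisance Rates.** We now turn to the black-box setting of [13]. Regard $p$ as a pilot estimate, and suppose that the truth satisfies
$$\|p'_v-p_v\|_\infty\le n^{-r_v}\quad\text{for all }v,$$
where $r_v>0$. Let $\mathcal R_n^r(p)$ be $n$ times the minimax squared error over this set.

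Put $r(S)=\sum_{v\in S}r_v$, and call a nonempty set $S$ *slow* if $r(S)<1/2$. Let $\sigma_r^2(p)$ be (3.1) restricted to slow connected sets, with value zero if there are none.

**Theorem 4.4 (Staircase).** Suppose that no vertex is hidden and that $r(S)\ne1/2$ for all $S$. Then
$$\liminf_n\mathcal R^r_n(p)\ge\sigma_r^2(p).$$
Suppose also that the corresponding supremum is finite for each $\mathrm{CDE}(m)$. Then $\mathcal R_n^r(p)\to\sigma_r^2(p)$ in each of these cases:

1. every slow set is connected;
2. $r_v>1/6$ for all $v$;
3. every connected set is slow and Condition 2.3 holds.

Case 1 covers all rate vectors when a continuous baseline covariate is a parent of every other vertex. With a common rate $r$, the bound $\sigma_r^2$ changes only at $r=1/2,1/4,1/6,\dots$. It equals $\sigma^2_{\rm eff}$ for $1/4<r<1/2$ and $\sigma_*^2$ for $r<1/(2b)$.

## 5 Consequences for Adjustment Sets

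Consider the setting of [1]: no vertex is hidden, $A\to Y$ is an edge, and $\mathbf M$ consists of the mediators that are parents of $Y$. Let $\sigma^2_{\mathbf Z}$ be the variance of the IF of an adjustment set $\mathbf Z$.

Let $\mathbf O=\mathrm{Pa}(Y)\setminus\{A\}$. Form $\mathbf O^*$ from $\mathbf O$ by repeatedly adding all parents of every continuous member.

**Corollary 5.1 (Cost of continuous parents).** For every $p\in\mathcal P$,
$$\sigma_*^2-\sigma^2_{\rm eff}\ \ge\ \sigma^2_{\mathbf O^*}-\sigma^2_{\mathbf O}.$$

So the gap to the classical bound is at least the entire gain promised by pruning $\mathbf O^*$ to $\mathbf O$.

**Example 5.2 (Overadjustment is optimal).** Figure 2 of [1], with its vertices renamed, has the edges
$$B\to A,\quad B\to M,\quad B\to G,\quad A\to M,\quad A\to Y,\quad M\to Y,\quad G\to Y.$$
Let $G$ be continuous and $B$ finite. Then $\mathbf O=\{M,G\}$ and $\mathbf O^*=\{M,G,B\}$. Appendix C shows that Condition 2.3 holds and that
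$$\sigma^2_{\rm eff}=\sigma^2_{\mathbf O},\qquad\sigma_*^2=\sigma^2_{\mathbf O^*}.$$

Take $A$ and $B$ binary, with $B$ uniform and $P(A=B\mid B)=1-\epsilon$. Let $M$, $G$ and $Y$ each be independent of all other variables. Then
$$\sigma_{\mathbf O}^2=4\operatorname{Var}Y,\qquad\sigma_*^2=\frac{\operatorname{Var}Y}{\epsilon(1-\epsilon)}.$$
The ratio is unbounded. The gap persists on an open set, so by Corollary 4.3 no estimator has limit law $N(0,\sigma_{\mathbf O}^2)$ throughout the model. This remains true for $\beta=2$ once $G$ has more than 16 coordinates.

Theorem 4.4 locates the transition. Let $r_G,r_Y\in(0,1/2)$, and give the three finite-dimensional mechanisms rates just below $1/2$. The minimax variance is $\sigma^2_{\mathbf O}$ if $r_G+r_Y>1/2$ and $\sigma^2_{\mathbf O^*}$ if $r_G+r_Y<1/2$.

**Example 5.3 (No finite adjustment set).** Take $\mathbf M=\emptyset$ and the graph $A\leftarrow C\to Y$, $A\to Z\to Y$, with $C$ continuous and $Z$ finite. The components of $U$ are $\{Z\}$ and $\{C,Y\}$. The first is a component of $\mathbf V$. The second is reached by deleting the sink $A$ from the component $\{C,A,Y\}$.

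Theorem 4.1 therefore gives an optimal root-$n$ estimator without smoothness, although the only adjustment set is continuous. Adding the edge $A\to Y$ makes Condition 2.3 fail, in agreement with [8].

## 6 Discussion

Comparisons between influence functions, such as those in [1, 3], describe attainable performance only when nuisance estimation is fast enough. Without that guarantee, the relevant variance is $\sigma_*^2$, and the preferred adjustment set can change.

Several limitations remain. We assume bounded, strictly positive mechanisms, and finitely many states for the treatment and the mediators that are held fixed. The estimator is an asymptotic construction, and its list of control variates grows at a rate that we have not made explicit. We do not claim that the range $\beta<d/(4b)$ is sharp. Outside the three cases of Theorem 4.4, we prove only the lower bound.

# Appendix

## A Proofs of Results in Sections 2 and 3

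Call a set *closed* if it contains every continuous parent of its members. The sets $\mathbf V$ and $U$ are closed. Deleting a sink preserves closedness. So does passing to a component, because a continuous parent is linked to its child. For closed $W$, all continuous vertices of $\bar W$ lie in $W$.

A family of square-integrable functions $R_W(x_{\bar W})$, indexed by closed sets, is *coherent* if:

- $R_\emptyset=1$ and $\int R_{\mathbf V}\,d\nu_{\mathbf C}>0$;
- $\int R_W\,d\nu_v=R_{W\setminus v}$ for every sink $v$ of $W$;
- $R_W=\prod_DR_D$, where $D$ ranges over the components of $W$.

The family $(Q_W)$ is coherent.

### A.1 Proof of Lemma 2.4

We prove the stronger statement that $\Phi_\rho R_{\mathbf V}^o=R_W^o$ for every coherent family.

The empty derivation gives the identity operator. Suppose that $f=\Phi_\rho q$ has been defined for $W$. To delete a sink $v$, replace $f$ by $\int f\,d\nu_v$. To pass to a component $D$, put $E=W\setminus D$. Let $m_v$ be the integral of $f$ over $\mathbf C$ and over the finite vertices of $W$ that come after $v$. Replace $f$ by
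$$\Big(\int f\,d\nu_{\mathbf C\setminus D}\Big)\prod_{v\in E\cap\mathbf F}\frac{\int m_v\,d\nu_v}{m_v}.\tag{A.1}$$
Both operations preserve the form (2.1) and the positivity of $\int f\,d\nu_{\mathbf C}$.

Now let $f=R_W^o$. The sink step is correct by coherence. For the component step, write $\tilde R_W=\int R_W\,d\nu_{\mathbf C}$, and let subscripts denote initial segments in the topological order. Deleting sinks in reverse order and then factorizing gives, for $v\in E\cap\mathbf F$,
$$m_v=\tilde R_{D_{<v}}\tilde R_{E_{\le v}},\qquad\int m_v\,d\nu_v=\tilde R_{D_{<v}}\tilde R_{E_{<v}}.$$
For continuous $v\in E$ we have $\tilde R_{E_{\le v}}=\tilde R_{E_{<v}}$. The product in (A.1) therefore telescopes to $1/\tilde R_E$. The first factor is $R_D^o\tilde R_E$, so (A.1) equals $R_D^o$.

Under Condition 2.3, choose a derivation $\rho_D$ for each component $D$ of $U$, and set
$$\Theta(q)=\sum_m\Big(\int1\{x_{\mathbf M}=m\}\,q\,d\nu\Big)\Big(\int z_m\prod_D\Phi_{\rho_D}q\,d\nu\Big).$$
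For fixed $x_{\mathbf F}$, the last integral factorizes over components. By (2.1), $\Theta$ is a smooth function of the numbers $P(X_{\mathbf F}=x)$ and $\mathbb E[Y1\{X_{\mathbf F}=x\}]$. For every coherent family,
$$\Theta(R_{\mathbf V}^o)=\sum_m\Big(\int1\{x_{\mathbf M}=m\}R_{\mathbf V}\,d\nu\Big)\Big(\int z_mR_U\,d\nu\Big).\tag{A.2}$$
Taking $R=Q$ gives $\Theta=\theta$. ∎

### A.2 Proof of Theorem 3.3

**Scores satisfy the constraints.** Let $g$ be a direction on one connected set $S$. We claim that
$$R_W^t=Q_W+t\,1\{S\subseteq W\}\,g\,Q_{W\setminus S}$$
is coherent for small $t$. Only the case $S\subseteq W$ needs checking.

The product rule holds because $S$ lies in one component of $W$. For the sink rule, let $v$ be a sink of $W$. If $v\in S$, then $v$ is a sink of $S$ and does not appear in $Q_{W\setminus S}$, so the second term integrates to zero. If $v\notin S$, then $x_v$ appears only in $p_v$, which integrates to one. This proves the claim.

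By Section A.1, $(R^t_{\mathbf V})^o=Q_{\mathbf V}^o(1+ts_g)$ satisfies K1–K3. Differentiating at $t=0$ gives $\mathbb E[s_g\dot\psi_j]=0$. Under Condition 2.3, differentiating (A.2) gives $\mathbb E[\varphi_0s_g]=\dot\theta[g]$. Both identities extend to families by linearity.

**Every solution of the constraints is a score.** Let $s\in L_0^2(P)$ be orthogonal to all $\dot\psi_j$. By (2.1), the derivative
$$\dot R_W=\frac{d}{dt}\Big|_{t=0}\Phi_\rho\big(Q_{\mathbf V}^o(1+ts)\big)$$
exists in $L^2$ and is linear in $s$. Integrals over cells determine a function almost everywhere, so the differentiated forms of K1–K3 hold. In particular, $\dot R_W$ does not depend on $\rho$, it is a function of $x_{\bar W}$, and $\dot R_\emptyset=0$.

List the reachable sets in order of nondecreasing size. If $s\ne0$, let $W$ be the first set with $\dot R_W\ne0$. By K3, $W$ is connected. For each sink $v$ of $W$,
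$$\int\dot R_W\,d\nu_v=\dot R_{W\setminus v}=0.$$
Hence $g=\dot R_W$ is a direction on $W$, and $g^o=g$.

By the first part, $s_g$ is orthogonal to all $\dot\psi_j$. Its derivative at a reachable set $W'$ is $1\{W\subseteq W'\}(gQ_{W'\setminus W})^o$. So the derivatives of $s-s_g$ vanish at $W$ and at all earlier sets. After finitely many such subtractions the derivative at $\mathbf V$ vanishes, which means that the remaining score is zero. Thus $s\in T^*$.

In particular $T^*$ is closed, and Cauchy–Schwarz gives $\sigma_*^2=\mathbb E\varphi_*^2$. ∎

## B Proofs of Results in Section 4

### B.1 Density of Simple Directions

The directions on a connected set $S$ form the closed span of products $\prod_{u\in\bar S}f_u(x_u)$ of smooth functions, with $\int f_u\,d\nu_u=0$ for each sink $u$ of $S$. We write such a product as a finite sum of simple directions.

Every state space carries smooth centered functions $e_1,e_2$ with $e_1^2+e_2^2=1$. Take the cosine and sine of $2\pi x/k$ on $k$ states, and of $2\pi x_1$ on a cube.

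For each $u\in\bar S$ that is not a sink of $S$, choose a child in $S$. Distribute the factors as follows:

- A sink keeps its own factor.
- A vertex $u\notin S$ gives $f_u$ to its chosen child.
- For any other $u$, write $f_u=\sum_{i=1}^2e_i\cdot(e_if_u)$. In each term, $u$ keeps $e_i$ and gives $e_if_u$ to its chosen child.

In each resulting term, every $v\in S$ holds a centered function of $x_v$ times a function of its parents, as required.

Both $s_g$ and $\dot\theta[g]$ are $L^2$-continuous in $g$. The suprema defining $\sigma_*^2$ and $\sigma_r^2$ may therefore be restricted to finite sums of simple directions.

### B.2 Proof of Lemma 4.2

**Construction.** For a continuous vertex $c$, take a smooth function $\chi$ supported in $(-1,1)^{d_c}$ with $\sum_{i\in\mathbb Z^{d_c}}\chi(x-i)^2\equiv1$. A *field at $c$* is
$$\zeta(x_c)=\sum_i\omega_i\,\chi(x_c/h-i),$$
where the $\omega_i$ are independent uniform signs. A field is uniformly bounded, has mean $0$ and variance $1$ at every point, and satisfies $\|\zeta\|_\beta\le Ch^{-\beta}$. Points more than $2h$ apart in the maximum norm use disjoint sets of signs.

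Write $g_j=\prod_{v\in S_j}k_{j,v}$ and choose a spanning tree of links on $S_j$. To each tree edge $\{u,v\}$ attach a field at a continuous vertex in $\mathrm{fa}(u)\cap\mathrm{fa}(v)$. That vertex has a child, so its dimension is at least $d$. All fields are independent.

Let $Z_{j,v}$ be the product of the fields on the edges of tree $j$ that meet $v$. Define
$$\tilde p_v=p_v+\sum_{j:\,v\in S_j}\varepsilon_{j,v}k_{j,v}Z_{j,v},\qquad\xi_v=\int\tilde p_v\,d\nu_v-1,\qquad p_v^\omega=\tilde p_v-\xi_v .$$
For large $n$ we have $p^\omega\in\mathcal P$, and (a) holds.

A term contributes to $\xi_v$ only if it contains a field located at $v$, because $k_{j,v}$ is centered. Condition on the fields located elsewhere. Then $\xi_v(x)$ has mean zero and depends on $O(h^{-d_v})$ signs, each of which changes it by $O(h^{d_v})$. The bounded differences inequality gives
$$\mathbb E_\omega e^{\lambda\xi_v(x)}\le e^{C\lambda^2h^d}\quad\text{for all }\lambda\text{ and }x.\tag{B.1}$$

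**The mean law.** Expand $\prod_{v\in W}\tilde p_v$. Suppose that the vertices choosing index $j$ form a nonempty proper subset of $S_j$. Then some field of tree $j$ appears exactly once, and the term has mean zero. If they form all of $S_j$, every field of that tree appears twice. Hence
$$\bar Q_W^t:=\mathbb E_\omega\prod_{v\in W}\tilde p_v=\sum_Jt^{|J|}\Big(\prod_{j\in J}g_j\Big)Q_{W\setminus\bigcup_{j\in J}S_j},$$
where $J$ ranges over index sets for which the $S_j$ are disjoint subsets of $W$. In particular,
$$\bar Q^t_W=Q_W+t\,\dot Q_W[g]+O(t^2).$$

When $W=\mathbf V$, each term with $J\ne\emptyset$ integrates to zero: integrate in reverse order until the last vertex of $\bigcup_{j\in J}S_j$ is reached. So $\bar Q^t_{\mathbf V}$ is a probability density for small $t$. Let $\bar P_t$ be its observed margin.

**Proof of (b).** It suffices to treat the full data, including hidden variables. Put $f=\prod_vp_v^\omega$, $\tilde f=\prod_v\tilde p_v$ and $\xi=\sum_v|\xi_v|$. Since $|\tilde f/f-1|\le C\xi$,
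$$\|\tilde f^{\otimes n}-f^{\otimes n}\|_1\le\exp\Big(Cn\int\xi\,d\nu\Big)-1 .$$
The expectation of the right side tends to zero, by the inequalities of Jensen and Hölder, (B.1), and $n^2h^d\to0$.

Let $\Omega_n$ be the set of samples whose points are pairwise more than $2h$ apart at every vertex carrying a field. On $\Omega_n$, independence gives
$$\mathbb E_\omega\tilde f^{\otimes n}=(\bar Q^t_{\mathbf V})^{\otimes n}.$$
The complement of $\Omega_n$ has probability $O(n^2h^d)$ under the latter law. Therefore
$$\int\big((\bar Q^t_{\mathbf V})^{\otimes n}-\mathbb E_\omega f^{\otimes n}\big)_+\to0 .$$
Both terms are probability densities, so (b) follows.

**Proof of (c).** Fix a bounded function $z$ and a set $W$. One sign of a field at $c$ changes $\int z\prod_{v\in W}\tilde p_v\,d\nu$ by $O(h^{d_c})$. By the Efron–Stein inequality, this integral has variance $O(h^d)$. By (B.1), replacing $\tilde p$ with $p^\omega$ changes it by $O_P(h^{d/2})$. Thus
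$$\int z\prod_{v\in W}p_v^\omega\,d\nu=\int z\,\big(Q_W+t\dot Q_W[g]\big)\,d\nu+o_P(n^{-1/2}).$$
Applying this to each $\pi_m$ and each $\mathrm{CDE}(m)$ proves (c). ∎

### B.3 Proof of Theorem 4.1

**Lower bound.** Put $\ell_k(x)=\min(x^2,k)$. We use the local asymptotic minimax theorem [19, Theorem 8.11] in the following form. Let $\bar P_t$ be differentiable in quadratic mean at $0$, with information $I>0$. Then for all constants $\theta,c$ and all estimators,
$$\sup_{\mathcal U\text{ finite}}\ \liminf_n\ \max_{u\in\mathcal U}\ \mathbb E_{\bar P_{u/\sqrt n}}\,\ell_k\big(\sqrt n(\hat\theta-\theta)-cu\big)\ \ge\ \mathbb E\,\ell_k\big(N(0,c^2/I)\big).$$

Let $g$ be a finite sum of simple directions with $s_g\ne0$. Apply Lemma 4.2 with
$$t=u/\sqrt n,\qquad|\varepsilon_{j,v}|=|t|^{1/|S_j|},\qquad h=n^{-\gamma},$$
where $\gamma>2/d$ and $\beta\gamma<1/(2b)$. Such a $\gamma$ exists because $\beta<d/(4b)$.

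By (a), $p^\omega$ eventually lies in the $\delta$-ball around $p$. The loss $\ell_k$ is bounded and Lipschitz. So (b) and (c) transfer the preceding inequality to that ball, with $c=\dot\theta[g]$ and $I=\mathbb Es_g^2$. Taking the supremum over $g$ and using Section B.1 gives
$$\liminf_n\ \sup_{p'\text{ in the }\delta\text{-ball}}\mathbb E_{p'}\,\ell_k\big(\sqrt n(\hat\theta-\theta(p'))\big)\ \ge\ \mathbb E\,\ell_k\big(N(0,\sigma_*^2(p))\big).\tag{B.2}$$
The right side is read as $k$ if $\sigma_*^2=\infty$. Letting $k\to\infty$ gives $\liminf_n\mathcal R_n(p,\delta)\ge\sigma_*^2(p)$. This argument does not use Condition 2.3.

**Upper bound and part 2.** Enumerate as $\Theta_1,\Theta_2,\dots$ the functionals obtained by subtracting from $\Theta$ a finite rational combination of the $\psi_i$. Each is elementary and equals $\theta$ on $\mathcal P$.

Let $\varphi_j$ be the IF of $\Theta_j$ and let $v_j(p)=\mathbb E\varphi_j^2$. Each $v_j$ is elementary, and hence continuous in $p$. By Theorem 3.3,
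$$v_j-\sigma_*^2=\mathbb E(\varphi_j-\varphi_*)^2,\qquad\inf_jv_j=\sigma_*^2.\tag{B.3}$$

Fix $J$. Use the first $\lfloor\sqrt n\rfloor$ observations to compute plug-in estimates $\hat v_1,\dots,\hat v_J$, and let $\hat\jmath$ index the smallest. Let $\mathbb P_n$ be the empirical law of the other observations. Let $\hat\theta_j$ be $\Theta_j(\mathbb P_n)$ truncated to $[-1,1]$. Set any undefined plug-in value to zero. The estimator is $\hat\theta=\hat\theta_{\hat\jmath}$.

On $\mathcal P^J$, the probabilities of the states of $X_{\mathbf F}$ are bounded below. Taylor's theorem and Hoeffding's inequality therefore give, uniformly on $\mathcal P^J$ and for $j\le J$,
$$\hat v_j-v_j\to0\text{ in probability},\qquad n\,\mathbb E(\hat\theta_j-\theta-\mathbb P_n\varphi_j)^2\to0 .$$
Put $w_J=\min_{j\le J}v_j$. The index $\hat\jmath$ is independent of $\mathbb P_n$. Hence, uniformly on $\mathcal P^J$,
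$$n\,\mathbb E(\hat\theta-\theta)^2=w_J+o(1),\qquad n\,\mathbb E(\hat\theta-\theta-\mathbb P_n\varphi_*)^2=w_J-\sigma_*^2+o(1).$$
The $\varphi_j$ with $j\le J$ are uniformly bounded there. By the Lindeberg theorem, the interval
$$\hat\theta\pm z_{\alpha/2}\sqrt{(\hat v_{\hat\jmath}+1/J)/n}$$
has coverage at least $1-\alpha-o(1)$, again uniformly.

Choose $J=J_n\to\infty$ slowly enough that all these uniform errors on $\mathcal P^{J_n}$ are at most $1/J_n$. Since $w_{J_n}(p)\to\sigma_*^2(p)$, the claims about asymptotic linearity and intervals follow.

A small ball around $p$ lies in some $\mathcal P^K$. For each $j$, the limiting worst-case risk on that ball is at most the supremum of $v_j$ over the ball. Let $\delta\downarrow0$ and take the infimum over $j$. By (B.3), this proves parts 1 and 2.

**Part 3.** Let $S$ be an unreachable component of $U$, and let $S^+$ be a minimal reachable set containing it. By minimality, $S^+$ is connected and all its sinks lie in $S$. Since $S^+\ne S$ and $S$ is a component of $U$, we have $S^+\not\subseteq U$.

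If $g$ is a direction on $S$, then $-gQ_{S^+\setminus S}$ is a direction on $S^+$. The family formed by these two directions has score zero, and its derivative is
$$\dot\theta=\Delta(p):=\sum_m\pi_m\int z_m\,g\,Q_{U\setminus S}\,d\nu .$$
If $\Delta(p)\neq0$, adding large multiples of this family to any family with nonzero score shows that $\sigma_*^2(p)=\infty$.

We now choose $g$ so that $\Delta$ is nonzero arbitrarily near $p$. Take smooth centered functions $e_v(x_v)$ of unit norm, with $\int y\,e_Y\,d\nu_Y\ne0$ and $e_A(a)\ne e_A(a^*)$. For each $u\in(U\setminus\{Y\})\cup\{A\}$, choose a child $\mathrm{ch}(u)\in U$. Put
$$k_v=e_v\prod_{u:\,\mathrm{ch}(u)=v}e_u\quad(v\in U),\qquad g=\prod_{v\in S}k_v .$$
Let $p_v^\circ=1+Lk_v$ for $v\in U\setminus S$, and $p_v^\circ=1$ otherwise. These functions integrate to one, although they may be negative.

At $p^\circ$, the integral in $\Delta$ does not depend on $m$, and $\sum_m\pi_m=1$. So $\Delta(p^\circ)$ is a polynomial in $L$ whose coefficient of $L^{|U\setminus S|}$ is
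$$\big(e_A(a)-e_A(a^*)\big)\int y\,e_Y\,d\nu_Y\ne0 .$$
Fix $L$ with $\Delta(p^\circ)\ne0$. Then $\lambda\mapsto\Delta((1-\lambda)p+\lambda p^\circ)$ is a nonzero polynomial. Every ball around $p$ therefore has an interior point $p'\in\mathcal P_\beta$ with $\sigma_*^2(p')=\infty$. The lower bound at $p'$ proves part 3. ∎

### B.4 Proof of Corollary 4.3

By (B.3), $\sigma_*^2$ is upper semicontinuous. So is $\gamma_k(p)=\mathbb E\,\ell_k(N(0,\sigma_*^2(p)))$. For fixed $n$, the risk under $\ell_k$ is continuous in $p$. Hence the sets
$$F_{k,m}=\Big\{p:\ \mathbb E_p\,\ell_k\big(\sqrt n(\hat\theta-\theta(p))\big)\le\gamma_k(p)-\tfrac1m\ \text{ for all }n\ge m\Big\}$$
are closed. Their union contains the set in the corollary.

Suppose that $F_{k,m}$ contains a ball around $p$. Shrink the ball until $\gamma_k\le\gamma_k(p)+1/(2m)$ on it. This contradicts (B.2). So every $F_{k,m}$ is nowhere dense.

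Finally, $\mathcal P_\beta$ is open in a closed affine subspace of a Banach space, so Baire's theorem applies. ∎

### B.5 Proof of Theorem 4.4

**Lower bound.** Repeat the lower bound of Section B.3 on slow connected sets, with $\beta=0$ and
$$|\varepsilon_{j,v}|=|t|^{r_v/r(S_j)}=o(n^{-r_v}).$$

**Upper bound.** In case 3 we have $\sigma_r^2=\sigma_*^2$, and the estimator of Theorem 4.1 applies. Consider cases 1 and 2.

Let $\tau=\int zQ_W\,d\nu$ be one of the functionals $\pi_m$ or $\mathrm{CDE}(m)$, and put $\dot\tau[g]=\int z\dot Q_W[g]\,d\nu$. On slow connected sets, $\dot\tau[g]$ is a bounded linear functional of $s_g$. This is automatic for $\pi_m$ and is assumed for $\mathrm{CDE}(m)$. Let $\varphi_\tau$ be its Riesz representer in the closure of those scores, and set
$$\hat\tau=\tau(p)+\frac1n\sum_{i=1}^n\varphi_\tau(X_i).$$

For the true tuple $p'$, let $g_S=\prod_{v\in S}(p'_v-p_v)$ for every nonempty $S$. Then $Q'_W-Q_W=\dot Q_W[g]$ exactly. The bias of $\hat\tau$ is therefore $\sum_Sb_S$, where
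$$b_S=\mathbb E_p[\varphi_\tau s_{g_S}]-\dot\tau[g_S]=\int\kappa_S\,g_S\,d\nu$$
for a fixed $\kappa_S\in L^2(\nu)$. If $S$ is slow and connected, then $b_S=0$. If $S$ is not slow, then $b_S=O(n^{-r(S)})=o(n^{-1/2})$. In case 1 there are no other terms.

In case 2, put $r_0=\min_vr_v>1/6$. The remaining terms come from unlinked pairs $S=\{u,v\}$. Let $s_w=p'_w/p_w-1$, and let $T_w$ be the space of scores on $\{w\}$. The spaces $T_w$ are mutually orthogonal under $P$.

The families of $u$ and $v$ share only finite coordinates. Using the indicator that two observations agree on those coordinates, we can write
$$b_S=\iint\mathcal K(x,x')\,s_u(x)\,s_v(x')\,dP(x)\,dP(x')$$
for a fixed $\mathcal K\in L^2(P\otimes P)$. After projection, we may assume that $\mathcal K\in T_u\otimes T_v$.

Since $dP'/dP=1+\sum_ws_w+O(n^{-2r_0})$, the U-statistic with kernel $\mathcal K$ has mean $b_S+O(n^{-3r_0})$ under $P'$. Its first-order Hoeffding projections have norm $O(n^{-r_0})$, so its variance is $o(1/n)$. Subtract these U-statistics from $\hat\tau$.

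In both cases we now have, uniformly in $p'$,
$$\hat\tau-\tau(p')=\frac1n\sum_{i=1}^n\big(\varphi_\tau(X_i)-\mathbb E_{p'}\varphi_\tau\big)+o_{L^2}(n^{-1/2}).$$

Finally, $\theta(p')-\theta(p)$ is a linear function of the increments $\tau(p')-\tau(p)$ plus a sum of products of two increments. Substitute $\hat\tau-\tau(p)$ for each increment. In the products, truncate each factor to $[-\eta_n,\eta_n]$, where $\eta_n\to0$ bounds all true increments. The products then contribute an error of $o_{L^2}(n^{-1/2})$.

The linear part is a centered average of the Riesz representer of $\dot\theta$, whose squared norm is $\sigma_r^2$. Since $dP'/dP\to1$ uniformly, $n$ times the mean squared error tends to $\sigma_r^2$ uniformly. ∎

## C Proofs of Results in Section 5

**Proof of Corollary 5.1.** We may assume that $\sigma_*^2<\infty$. Then $\dot\theta$ has a Riesz representer $\varphi_*\in T^*$.

Let $S$ be the smallest closed set containing $Y$. It is connected, its only sink is $Y$, and $\bar S=\mathbf O^*\cup\{A,Y\}$. Also $S\subseteq U$, and $U\setminus\{Y\}$ is an ancestral set of non-descendants of $A$.

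Put $\mu=\mathbb E[Y\mid\mathrm{Pa}(Y)]$. For $\mathbf Z\in\{\mathbf O,\mathbf O^*\}$, the IF derived in [1] is $w_{\mathbf Z}(Y-\mu)+\eta$, where
$$w_{\mathbf Z}=\frac{\big(1\{A=a\}-1\{A=a^*\}\big)\,\pi_{\mathbf M}}{P(A,\mathbf M\mid\mathbf Z\setminus\mathbf M)}.$$
The term $\eta$ is the same for both sets. It is a centered function of $\mathbf M$ plus a centered function of $\mathbf O\setminus\mathbf M$. Hence
$$\sigma^2_{\mathbf O^*}-\sigma^2_{\mathbf O}=\|w_{\mathbf O^*}(Y-\mu)\|^2-\|w_{\mathbf O}(Y-\mu)\|^2.$$

Let $H_{\mathbf Z}$ be the space of square-integrable functions $f(Y,A,\mathbf Z)$ with $\mathbb E[f\mid A,\mathbf Z]=0$. Each such $f$ is the score of the direction $fQ_S$ on $S$. Definition 3.1 gives
$$\dot\theta[fQ_S]=\mathbb E[w_{\mathbf Z}(Y-\mu)f].$$
So the projection of $\varphi_*$ onto $H_{\mathbf Z}$ is $w_{\mathbf Z}(Y-\mu)$.

By the local Markov property, $T'=\bigoplus_{v\ne Y}T_v$ is orthogonal to $H_{\mathbf O^*}$. The classical tangent space is $T'\oplus H_{\mathbf O}$, while $T^*\supseteq T'\oplus H_{\mathbf O^*}$. Comparing the squared norms of the projections of $\varphi_*$ proves the inequality. Equality holds if $T^*=T'\oplus H_{\mathbf O^*}$. ∎

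**Details for Example 5.2.** The only link joins $G$ and $Y$. The components $\{B\}$ and $\{G,Y\}$ of $U$ are components of $\mathbf V$, so Condition 2.3 holds. The only connected set with more than one vertex is $\{G,Y\}$. Thus $T^*=T'\oplus H_{\mathbf O^*}$, and Corollary 5.1 is an equality.

The sets $\{B,A,M\}$ and $\{B,G\}$ are ancestral and induce complete DAGs. Every centered function of $M$ or of $G$ therefore lies in $T'$. So the IF of $\mathbf O$ lies in the classical tangent space, which gives $\sigma^2_{\rm eff}=\sigma^2_{\mathbf O}$. It follows that $\sigma_*^2=\sigma^2_{\mathbf O^*}$.

For the displayed law, $\eta=0$, $\mathbb Ew_{\mathbf O}^2=4$ and $\mathbb Ew_{\mathbf O^*}^2=1/\epsilon+1/(1-\epsilon)$. These give the two stated variances. ∎
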